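# Zero-Error Coding for Computing with List Decoding and Locally Shared Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder observes an i.i.d. source $X$ and Side Information (SI) $g(Y)$, and a decoder that observes $Y$ must compute $f(X,Y)$ without error. Charpenay, Le Treust and Roumy found the optimal rate when every pair of source symbols shares an SI symbol. We ask what happens when the decoder may output $L$ candidate sequences, one of which must be correct. For all finite alphabets, all source distributions and all $f,g$, the optimal rate tends to a single-letter expression as $L\to\infty$, and lists of subexponential size cannot beat this limit. The limit can exceed the vanishing-error rate of every source with the same support. For fixed $L$, the optimal rate is an average of Körner graph entropies whenever any $L+1$ symbols in a closed neighborhood of the one-letter characteristic graph share an SI symbol. For $L=1$, this shows that pairwise sharing is needed only for pairs at distance two. Finally, under pairwise sharing, lists of size $L$ are useless for every $f$ if and only if any $L+1$ symbols share an SI symbol.

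## I. Introduction

In the setting of Figure 1, the pairs $(X_t,Y_t)$ are i.i.d., the encoder sees $X^n$ and $Z^n=(g(Y_t))_{t\le n}$, and the decoder sees $Y^n$. After one noiseless message, the decoder writes down at most $L$ sequences. One of them must always be $(f(X_t,Y_t))_{t\le n}$. How does the least possible rate depend on $L$?

```
 X^n --> [ Encoder ] ---- rate R ----> [ Decoder ] --> at most L sequences,
              ^                             ^          including (f(X_t,Y_t))_t
              |                             |
         (g(Y_t))_t                        Y^n
```
*Fig. 1. Zero-error coding for computing with list decoding.*

In the application of [1], $X^n$ is a collection of images, $Y^n$ holds the decoder's requests, and $g(Y_t)$ is the type of a request. A decoder left with $L$ candidates can finish by fetching $L-1$ images, however large the collection is.

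The case $L=1$ is the problem of Charpenay, Le Treust and Roumy [1], [2]. It contains the "restricted inputs" problem of Alon and Orlitsky [3], whose optimal rate is the complementary graph entropy [4], a quantity tied to the Shannon capacity. Under "pairwise shared side information", the block characteristic graph is a disjoint union of OR products, and [1] deduces that the optimal rate is an average of Körner entropies. That argument stops at pairwise sharing. Meng and Ramamoorthy [5, Theorem 1] show, for constant $g$ and a graph that is neither complete nor edgeless, that the block graphs are OR powers only under this hypothesis. Single-letter formulas for general $f$ are known under other constraints: vanishing error, by Orlitsky and Roche [6], and "unrestricted inputs", by Shayevitz [7].

For channel coding, Elias [8] proved that the zero-error list capacity tends to the logarithm of the fractional packing number as $L\to\infty$. His argument adapts to the function $f(x,y)=x$, and our random coding arguments follow it. Interaction for this function is studied in [9]. Elias's converse counts the codewords that are compatible with a given output. This count fails for general $f$, since exponentially many sequences may have the same message and be compatible with the same $y^n$, provided that they give few function values.

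We replace the count by an inequality on a high moment of the list size, which we prove for one letter and then tensorize. It is close in spirit to the Sauer–Shelah-type bounds for partial concept classes in [10]. It yields a single-letter formula for the large-list rate with no hypothesis on the source, $f$ or $g$. To our knowledge, no such formula was known for general functions. It also yields exact rates for fixed $L$ under a local sharing condition, which extends the theorem of [1] already for $L=1$. We do not determine the rate for every source at a fixed $L$.

Section II states the problem. Section III gives the large-list formula. Section IV treats fixed list sizes under sharing conditions. Section V contains two examples, and Section VI contains the proofs.

## II. Problem statement

Logarithms are in base 2. The data are finite sets $\mathcal X,\mathcal Y,\mathcal U,\mathcal Z$, a distribution $P_{X,Y}$, and functions $f:\mathcal X\times\mathcal Y\to\mathcal U$ and $g:\mathcal Y\to\mathcal Z$. Without loss of generality, $P_Y$ is full-support and $g$ is onto. Functions act on sequences letter by letter, and $Z=g(Y)$. We write

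$$B_y=\{x: P_{X,Y}(x,y)>0\},\qquad \mathcal Y_z=g^{-1}(z),\qquad \mathcal X_z=\bigcup_{y\in\mathcal Y_z}B_y .$$

Thus $\mathcal X_z$ is the support of $P_z=P_{X|Z=z}$. A subset of $\mathcal X_z$ *shares SI given $z$* if it is contained in $B_y$ for some $y\in\mathcal Y_z$.

**Definition II.1 (List code, optimal rates).** An $(n,L)$-code consists of an encoder $\phi_e:\mathcal X^n\times\mathcal Z^n\to\{0,1\}^*$ with prefix-free image, and a decoder $\phi_d$ whose values are subsets of $\mathcal U^n$ of size at most $L$, such that

$$f(x^n,y^n)\in\phi_d\big(y^n,\phi_e(x^n,g(y^n))\big)\qquad\text{for all }(x^n,y^n)\in\operatorname{supp}P^n_{X,Y}.$$

Its rate is the expected length of $\phi_e(X^n,Z^n)$ divided by $n$. Let $r(n,L)$ be the least rate of an $(n,L)$-code, and let $R_L=\liminf_{n}r(n,L)$.

The sequence $R_L$ is nonincreasing, and $R_1$ is the rate $R^*$ of [1].

## III. General setting

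We start with the one-letter characteristic graphs of [1].

**Definition III.1 (Auxiliary graph $G_z$).** The graph $G_z$ has vertex set $\mathcal X_z$ and vertex distribution $P_z$. Two symbols $x,x'$ are adjacent if some $y\in\mathcal Y_z$ satisfies $x,x'\in B_y$ and $f(x,y)\ne f(x',y)$.

We denote by $\Gamma(G)$ the collection of nonempty independent sets of a graph $G$. The Körner entropy [11] of $G$, with random vertex $V$, is $H_\kappa(G)=\min_{V\in W\in\Gamma(G)}I(V;W)$. We set

$$R_\kappa=\sum_z P_Z(z)H_\kappa(G_z).$$

With lists, the rate depends on the sets $B_y$ as well as on the graphs. The next quantity combines them. It is the entropy of a convex corner in the sense of [12].

**Definition III.2 (Packing entropy).** Let $G$ be a graph on $\mathcal V$ with a positive vertex distribution $P$. Let $\mathcal B=(B_i)_{i\in\mathcal I}$ be a finite family of sets that covers $\mathcal V$. A *packing* is a map $\lambda:\Gamma(G)\to[0,\infty)$ such that

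$$\sum_{w:\,w\cap B_i\ne\emptyset}\lambda(w)\le1\qquad\text{for all }i\in\mathcal I.$$

With $a_\lambda(v)=\sum_{w\ni v}\lambda(w)$, define

$$H(G,\mathcal B)=\min_{\lambda\text{ packing}}\ \sum_vP(v)\log\frac1{a_\lambda(v)}.$$

Packings form a polytope and satisfy $\lambda\le1$ and $a_\lambda\le 1$. The minimum is attained, with $a_\lambda>0$.

**Proposition III.3 (Information form).** With $V\sim P$,

$$H(G,\mathcal B)=\min_{V\in W\in\Gamma(G)}\ \max_{J:\,V\in B_J}\ \big[I(V;W)-I(W;J)\big],$$

where the maximum is over all conditional distributions $P_{J|V,W}$ such that $V\in B_J$ almost surely. In particular, $H(G,\{\mathcal V\})=H_\kappa(G)$.

We now define

$$\Lambda=\sum_zP_Z(z)\,H\big(G_z,(B_y)_{y\in\mathcal Y_z}\big)=\min_{X\in W\in\Gamma(G_Z)}\ \max_{\tilde Y}\ \big[I(X;W|Z)-I(W;\tilde Y|Z)\big].\tag{1}$$

Here $\tilde Y$ may depend on $(X,Z,W)$ in any way, subject to $g(\tilde Y)=Z$ and $X\in B_{\tilde Y}$.

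**Theorem III.4 (Optimal list rate).** For all $P_{X,Y},f,g$, all $n,L\ge1$ and all $\delta\in(0,1)$,

$$\Lambda-\log(1+\delta|\mathcal Y|)-\frac{2\log(|\mathcal X|/\delta)\,\log L}{n}\ \le\ r(n,L)\ \le\ \Lambda+\frac{\log|\mathcal Y|}{L}+O\Big(\frac{\log n}{n}\Big),\tag{2}$$

where the last term is uniform in $L$. Consequently,

$$\Lambda\le R_L\le\Lambda+\frac{\log|\mathcal Y|}{L},$$

and $r(n,L_n)\to\Lambda$ whenever $L_n\to\infty$ and $\log L_n=o(n)$.

**Remark III.5.** The formula connects three known expressions.

- If $P_{X,Y}$ is full-support, then $\Lambda=R_\kappa$, the rate of [1].
- If $f(x,y)=x$, an independent set meets each $B_y$ at most once, so singletons suffice in Definition III.2. Then $\Lambda=\max_{\tilde Y}H(X|\tilde Y)$, the source coding form of Elias's theorem.
- If $\tilde Y$ is replaced by the true $Y$, with the Markov chain $W-(X,Z)-Y$, then (1) becomes the Orlitsky–Roche rate $\min I(X;W|Y)$.

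Section V shows that the dependence of $\tilde Y$ on $W$ cannot be dropped.

The theorem also applies to exact decoding. Suppose that, after the message, the decoder may ask for $d$ symbols $X_t$ at adaptively chosen positions, and must then output $f(X^n,Y^n)$ itself. For fixed $d$ this exchange costs $O(\log n)$ bits. Let $R^{(d)}$ be the optimal rate, defined as in Definition II.1.

**Corollary III.6 (Follow-up queries).** For all $P_{X,Y},f,g$ and $d\ge0$,

$$\Lambda\le R^{(d)}\le\Lambda+\frac{\log|\mathcal Y|}{d+1}.$$

*Proof.* Listing the outputs for all possible answers gives $R_{|\mathcal X|^d}\le R^{(d)}$. Conversely, a query at a position where two candidates differ eliminates at least one candidate, so $R^{(d)}\le R_{d+1}$. Apply Theorem III.4. ∎

## IV. Locally shared side information

Let $N_z[x]$ be the set consisting of $x$ and its neighbors in $G_z$.

**Definition IV.1 (Shared and locally shared SI).** The SI is *$k$-wise shared* if, for every $z$, every set of at most $k$ symbols of $\mathcal X_z$ shares SI given $z$. It is *$k$-wise locally shared* if this holds for every such set that is contained in some $N_z[x]$.

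The hypothesis of [1] implies 2-wise sharing. Adjacent symbols always share SI, so 2-wise local sharing concerns only the pairs at distance exactly two in $G_z$.

Let $\mathcal B_z^L$ be the family of nonempty sets $B\subseteq\mathcal X_z$ such that every subset of $B$ of size at most $L+1$ shares SI given $z$. This family contains every $B_y$ with $y\in\mathcal Y_z$.

**Theorem IV.2 (Locally shared SI).** For all $P_{X,Y},f,g$ and $L\ge1$,

$$\sum_zP_Z(z)H(G_z,\mathcal B_z^L)\ \le\ R_L\ \le\ R^*\ \le\ R_\kappa.\tag{3}$$

If the SI is $(L+1)$-wise locally shared, then $R_L=R^*=R_\kappa$.

For $L=1$, the formula $R^*=R_\kappa$ of [1] therefore holds as soon as symbols at distance two share SI, even when the block graphs are not OR products.

The next theorem shows that the number $L+1$ is exact. It also explains the word "pairwise" in [1]: it corresponds to lists of size one.

**Theorem IV.3 (Smallest useful list size).** Fix $P_{X,Y}$ and $g$ with 2-wise shared SI, and let $L\ge1$. Then $R_L=R^*$ for every finite $\mathcal U$ and every $f$ if and only if the SI is $(L+1)$-wise shared.

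## V. Examples

In both examples $g$ is constant and $f(x,y)=\mathbb 1\{x=y\}$.

### A. The Fano plane

Let $\mathcal X=\mathcal Y=\mathbb Z_7$, and let $(X,Y)$ be uniform on the pairs with $x\in B_y=y+\{0,1,3\}$. The sets $B_y$ are the lines of the Fano plane, so the SI is 2-wise but not 3-wise shared.

Two symbols are adjacent when their difference is $\pm1$ or $\pm3$. The independent sets are the singletons and the seven pairs $\{i,i+2\}$. Hence $R^*=R_\kappa=\log\frac72$.

A singleton meets three lines and a pair meets five. Adding the seven packing constraints gives $\sum_xa_\lambda(x)\le\frac{14}5$. Weight $\frac15$ on each pair is a packing with $a_\lambda\equiv\frac25$. By Jensen's inequality it is optimal, so $\Lambda=\log\frac52$. The same count restricted to singletons shows that the large-list rate for $X$ itself is $\log3$.

Now take any joint distribution supported on the same pairs. Let $W$ be uniform on the two independent pairs that contain $X$, conditionally independent of $Y$ given $X$. Given $Y=y$, let $s,s',s''$ be the probabilities that $X=y,\ y+1,\ y+3$. Then $W$ takes five values, with probabilities

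$$\tfrac s2,\quad\tfrac s2,\quad\tfrac{1-s}2,\quad\tfrac{s'}2,\quad\tfrac{s''}2 .$$

With $h_b$ the binary entropy, their entropy is at most $h_b(s)+s+\frac32(1-s)\le\log(2+2\sqrt2)$. By [6], the vanishing-error rate is at most $I(X;W|Y)=H(W|Y)-1\le\log(1+\sqrt2)$.

| Task | Rate |
|---|---|
| $f$, vanishing error, any source on this support | $\le\log(1+\sqrt2)\simeq1.272$ |
| $f$, zero error, large lists | $\log\frac52\simeq1.322$ |
| $X$, zero error, large lists | $\log3\simeq1.585$ |
| $f$, zero error, one candidate | $\log\frac72\simeq1.807$ |

For $f(x,y)=x$, the large-list rate is the worst vanishing-error rate compatible with the support and with $P_X$. The first two rows show that this principle fails for general functions.

### B. Promise equality

Let $G$ be any graph on $\mathcal X=\mathcal Y$, and let $P_{X,Y}$ have support $\{(x,y):x=y\text{ or }xy\text{ is an edge}\}$. This is the promise equality problem, whose one-shot fixed-length cost is $\lceil\log\chi(G)\rceil$; see [13].

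The auxiliary graph is $G$, and $B_y$ is the closed neighborhood of $y$. The SI is therefore $k$-wise locally shared for every $k$, and Theorem IV.2 gives

$$R_L=R^*=H_\kappa(G)\qquad\text{for all }L.$$

Pairwise sharing fails as soon as $G$ has two vertices at distance three, so [1] does not cover this case. For the 7-cycle with uniform $X$, we obtain $R^*=\log\frac73$.

## VI. Proofs

### A. Definitions

For sequences, let $\mathcal X_{z^n}=\prod_t\mathcal X_{z_t}$, $\mathcal Y_{z^n}=\prod_t\mathcal Y_{z_t}$ and $B_{y^n}=\prod_tB_{y_t}$. For $A\subseteq\mathcal X_{z^n}$ and $y^n\in\mathcal Y_{z^n}$, let

$$\ell(A,y^n)=\big|\{f(x^n,y^n):x^n\in A\cap B_{y^n}\}\big|.$$

The set $A$ is *$L$-admissible* for $z^n$ if $\ell(A,y^n)\le L$ for all $y^n\in\mathcal Y_{z^n}$. An encoder has a decoder with list size $L$ exactly when all its *cells* $\{x^n\in\mathcal X_{z^n}:\phi_e(x^n,z^n)=m\}$ are $L$-admissible.

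For a function $h:\mathcal X_z\to[0,\infty)$ and $y\in\mathcal Y_z$, define

$$Th(y)=\sum_{u\in\mathcal U}\max\{h(x):x\in B_y,\ f(x,y)=u\},\qquad\max\emptyset=0 .$$

The weight of a set is the sum of the weights of its elements.

### B. Main proofs

We use six lemmas, proved in Section VI-C. Lemmas 1–3 give the converse, and Lemmas 4 and 5 give the codes. Lemma 6 identifies the packing entropy under local sharing.

**Lemma 1 (Dual weights).** Let $\lambda$ attain $H(G,\mathcal B)$, and put $\mu(v)=P(v)/a_\lambda(v)$. There is $q:\mathcal I\to[0,\infty)$ with $\sum_iq(i)\le1$ and

$$\mu(w)\le\sum_{i:\,B_i\cap w\ne\emptyset}q(i)\qquad\text{for every independent set }w.\tag{4}$$

In particular, $\mu(v)\le1$ for all $v$.

For each $z$, fix an optimal packing $\lambda_z$ of $(G_z,(B_y)_{y\in\mathcal Y_z})$. Let $a_z=a_{\lambda_z}$, and let $\mu_z,q_z$ be given by Lemma 1. Write $\mu_{z^n}(x^n)=\prod_t\mu_{z_t}(x_t)$, and define $a_{z^n}$ likewise. Fix $\delta\in(0,1)$ and set $p=2\log(|\mathcal X|/\delta)$.

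**Lemma 2 (One-letter inequality).** For all $z$ and all $h:\mathcal X_z\to[0,\infty)$,

$$\sum_{x\in\mathcal X_z}\mu_z(x)\,h(x)^p\le\sum_{y\in\mathcal Y_z}\big(q_z(y)+\delta\big)\,\big(Th(y)\big)^p .$$

**Lemma 3 (Tensorization).** For all $z^n$ and all $A\subseteq\mathcal X_{z^n}$,

$$\mu_{z^n}(A)\le\sum_{y^n\in\mathcal Y_{z^n}}\ \prod_{t\le n}\big(q_{z_t}(y_t)+\delta\big)\ \ell(A,y^n)^p .$$

**Lemma 4 (From random sets to codes).** Suppose that for each $z^n$ there is a random $L$-admissible set that contains each $x^n\in\mathcal X_{z^n}$ with probability at least $\pi(x^n,z^n)>0$. Let $c=\mathbb E\log(1/\pi(X^n,Z^n))$. Then $n\,r(n,L)\le c+2\log(1+c)+1$.

**Lemma 5 (Random admissible sets).** The hypothesis of Lemma 4 holds with $\pi(x^n,z^n)=\frac18|\mathcal Y|^{-n/L}a_{z^n}(x^n)$.

**Lemma 6 (Neighborhoods).** If $\mathcal B$ contains every closed neighborhood of $G$, then $H(G,\mathcal B)=H_\kappa(G)$.

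**Proof of Theorem III.4.** Take an $(n,L)$-code with message $M$. By Lemma 3, every cell $A$ satisfies

$$\mu_{z^n}(A)\le(1+\delta|\mathcal Y|)^nL^p .$$

Given $Z^n=z^n$ and $M=m$, the sequence $X^n$ lies in a cell $A$. Jensen's inequality gives

$$H(X^n|z^n,m)+\mathbb E\big[\log\mu_{z^n}(X^n)\,\big|\,z^n,m\big]\le\log\mu_{z^n}(A).$$

We average this and use $\mathbb E\log\mu_Z(X)=\Lambda-H(X|Z)$, which gives

$$H(X^n|Z^n,M)+n\Lambda-nH(X|Z)\le n\log(1+\delta|\mathcal Y|)+p\log L.$$

The expected length of $M$ is at least $H(M|Z^n)=nH(X|Z)-H(X^n|Z^n,M)$. This proves the lower bound in (2).

The upper bound follows from Lemmas 4 and 5, with $c=n\Lambda+\frac nL\log|\mathcal Y|+3$. The remaining assertions follow by letting $n\to\infty$ and then $\delta\to0$. ∎

**Proof of Theorem IV.2.** *Upper bound.* Let $\lambda'_z$ attain $H(G_z,\{\mathcal X_z\})=H_\kappa(G_z)$. Its total weight is at most one. Given $z^n$, draw the set $w_1\times\dots\times w_n$ with probability $\prod_t\lambda'_{z_t}(w_t)$, and the empty set with the remaining probability. This set is 1-admissible, and Lemma 4 applies with $c=nR_\kappa$. Hence $R_L\le R^*\le R_\kappa$.

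*Lower bound.* We enlarge the SI alphabet. For each $z$ and each $B\in\mathcal B_z^L$, add to $\mathcal Y_z$ a *blank* symbol $y$ with $B_y=B$ and with $f(\cdot,y)$ constant. Keep the law of $(X,Z)$. Given $(X,Z)=(x,z)$, draw the new SI uniformly among the old and blank symbols $y\in\mathcal Y_z$ with $x\in B_y$.

The graphs $G_z$ and the rate of every encoder are unchanged. The quantity $\Lambda$ of the new source is the left side of (3). By Theorem III.4, it suffices to show that every $L$-admissible set $A$ remains $L$-admissible.

Suppose it does not. Then there are a sequence $y^n$, possibly with blanks, and $L+1$ words of $A\cap B_{y^n}$ whose outputs are pairwise distinct. These outputs agree at the blank positions, so they are already pairwise distinct on the other positions.

At a blank position $t$, the $L+1$ words use at most $L+1$ symbols from a member of $\mathcal B_{z_t}^L$. These symbols lie in $B_{y'_t}$ for some original symbol $y'_t\in\mathcal Y_{z_t}$. Replace each blank $y_t$ by $y'_t$. The resulting sequence is compatible with all $L+1$ words and still gives them distinct outputs, a contradiction. This proves (3).

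Under $(L+1)$-wise local sharing, every $N_z[x]$ belongs to $\mathcal B_z^L$. By Lemma 6, the two ends of (3) coincide. ∎

**Proof of Theorem IV.3.** Sufficiency follows from Theorem IV.2.

For necessity, suppose that $D\subseteq\mathcal X_{z_0}$ has at most $L+1$ elements and does not share SI given $z_0$. Take $f(x,y)=x$. Each $G_z$ is complete, so $R^*=H(X|Z)$ by Theorem IV.2. We show that $R_L$ is smaller, by expurgation as in [8].

Fix $x_0\in D$. Let $\rho$ be the probability that $x_0$ and $L$ independent samples from $P_{z_0}$ share SI given $z_0$. Then $\rho<1$, because the samples may cover $D\setminus\{x_0\}$. Put

$$\gamma=\max\{\rho,P_{z_0}(x_0)\}<1,\qquad\beta=\tfrac12P_{X,Z}(x_0,z_0),\qquad\theta=\tfrac12\gamma^{-\beta n/L}.$$

Call $(x^n,z^n)$ *rich* if it equals $(x_0,z_0)$ in at least $\beta n$ positions.

Given $z^n$, select each rich $x^n$ independently with probability $\theta P(x^n|z^n)$. This number is at most one, since $P(x^n|z^n)\le\gamma^{\beta n}$. Then delete every selected word that lies in a common $B_{y^n}$, $y^n\in\mathcal Y_{z^n}$, with $L$ other selected words. The remaining set is $L$-admissible. By a union bound over $L$-tuples, a selected word is deleted with conditional probability at most $\theta^L\rho^{\beta n}\le\frac12$.

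With probability $\frac12$ use this set, and otherwise use a singleton drawn from $P(\cdot|z^n)$. Lemma 4 applies with $\pi=\frac\theta4P(x^n|z^n)$ for rich pairs and $\pi=\frac14P(x^n|z^n)$ for the others. Thus

$$c=nH(X|Z)+2-\Pr(\text{rich})\log\theta .$$

Since $\Pr(\text{rich})\to1$, we obtain $R_L\le H(X|Z)-\frac\beta L\log\frac1\gamma<R^*$. ∎

**Proof of Proposition III.3.** Let $\lambda$ be optimal, let $a=a_\lambda$, and take $\mu,q$ from Lemma 1.

First choose $P(w|v)=\lambda(w)/a(v)$ for $w\ni v$. For any allowed $J$, the set $W$ meets $B_J$. The packing constraints and Gibbs' inequality give $H(W|J)\le\mathbb E\log(1/\lambda(W))$. Hence

$$I(V;W)-I(W;J)=H(W|J)-H(W|V)\le\mathbb E\log\frac1{a(V)}=H(G,\mathcal B).$$

Conversely, take any allowed $W$. For each independent set $w$, inequality (4) holds for all subsets of $w$. This is the hypothesis of the weighted form of Hall's theorem [14]. It provides a channel $Q_w(i|v)$ from $w$ to $\mathcal I$, supported on the pairs with $v\in B_i$, such that

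$$\sum_{v\in w}\mu(v)Q_w(i|v)\le q(i)\qquad\text{for all }i.$$

Draw $J$ from $Q_W(\cdot|V)$. Using $\sum_iq(i)\le1$ and then the log-sum inequality,

$$I(W;J)\le\mathbb E\log\frac{P(J|W)}{q(J)}\le\mathbb E\log\frac{P(V|W)}{\mu(V)}=I(V;W)-H(G,\mathcal B).\qquad∎$$

### C. Proof of Lemmas 1–6

**Proof of Lemma 1.** This is the duality argument of [12]. Let $\lambda'$ be any packing. At $\lambda$, the derivative of the objective in the direction $\lambda'-\lambda$ is nonnegative. Therefore

$$\sum_w\lambda'(w)\mu(w)=\sum_vP(v)\frac{a_{\lambda'}(v)}{a_\lambda(v)}\le1 .$$

So the linear program that maximizes the left side over packings has value at most one. An optimal solution $q$ of its dual satisfies $\sum_iq(i)\le1$ and (4). Applying (4) to singletons gives $\mu(v)\le1$. ∎

**Proof of Lemma 2.** The case $h=0$ is trivial, and both sides are homogeneous of degree $p$. So assume $\max h=1$. The left side is then at most $|\mathcal X|$, by Lemma 1. Put $\tau=\delta/|\mathcal X|$, so that $2^p=\tau^{-2}$, and let $D_s=\{x:h(x)^p>s\}$.

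Suppose first that $D_\tau$ contains two adjacent symbols $x,x'$. Some $y\in\mathcal Y_z$ has $x,x'\in B_y$ and $f(x,y)\ne f(x',y)$. Then $Th(y)\ge h(x)+h(x')\ge2\tau^{1/p}$. The term of $y$ on the right side is at least

$$\delta\,2^p\tau=\delta/\tau=|\mathcal X|,$$

which proves the inequality in this case.

Otherwise $D_s$ is independent for every $s\ge\tau$. By (4),

$$\begin{aligned}
\sum_x\mu_z(x)h(x)^p=\int_0^1\mu_z(D_s)\,ds
&\le\tau|\mathcal X|+\int_\tau^1\sum_{y:\,B_y\cap D_s\ne\emptyset}q_z(y)\,ds\\
&\le\delta+\sum_yq_z(y)\max_{x\in B_y}h(x)^p .
\end{aligned}$$

Now $\max_{x\in B_y}h(x)\le Th(y)$ for every $y$. Moreover, a maximizer of $h$ lies in some $B_y$, so $\sum_y(Th(y))^p\ge1$. These two facts give the claim. ∎

**Proof of Lemma 3.** We use induction on $n$. For $n=0$, both sides equal $|A|\in\{0,1\}$.

For $n\ge1$, let $A_x=\{x^{n-1}:(x^{n-1},x)\in A\}$. Fix $y^{n-1}\in\mathcal Y_{z^{n-1}}$ and put $h(x)=\ell(A_x,y^{n-1})$. Let $y\in\mathcal Y_{z_n}$.

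For each $x\in B_y$, the words of $A$ that end in $x$ produce $h(x)$ distinct outputs under $(y^{n-1},y)$, and all these outputs end in $f(x,y)$. Grouping the outputs by their last letter gives

$$\ell\big(A,(y^{n-1},y)\big)\ge Th(y).$$

By Lemma 2,

$$\sum_x\mu_{z_n}(x)\,\ell(A_x,y^{n-1})^p\le\sum_y\big(q_{z_n}(y)+\delta\big)\,\ell\big(A,(y^{n-1},y)\big)^p .$$

Multiply by $\prod_{t<n}(q_{z_t}(y_t)+\delta)$ and sum over $y^{n-1}$. By the induction hypothesis, the left side becomes at least $\sum_x\mu_{z_n}(x)\mu_{z^{n-1}}(A_x)=\mu_{z^n}(A)$. ∎

**Proof of Lemma 4.** We send the index of a first success, as in [15]. For each $z^n$, draw independent copies $A_1,A_2,\dots$ of the random set. Let $\nu(x^n,z^n)$ be the first index $j$ with $x^n\in A_j$.

The mean of $\nu(x^n,z^n)$ is at most $1/\pi(x^n,z^n)$. By Jensen's inequality, some realization of the sets satisfies $\mathbb E\log\nu(X^n,Z^n)\le c$. Fix it. Then $\nu$ is finite on the support of $(X^n,Z^n)$, and we set $\nu=1$ elsewhere.

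Encode $\nu$ with Elias's prefix-free code for the integers [16], whose length is at most $\log\nu+2\log(1+\log\nu)+1$. Every cell is contained in an $L$-admissible set. The bound on the expected length follows by concavity. ∎

**Proof of Lemma 5.** Fix $z^n$. A *box* is a set $b=w_1\times\dots\times w_n$ with $w_t\in\Gamma(G_{z_t})$, and its weight is $\lambda(b)=\prod_t\lambda_{z_t}(w_t)\le1$. The definitions give three facts.

- For $y^n\in\mathcal Y_{z^n}$, the function $f(\cdot,y^n)$ is constant on $b\cap B_{y^n}$.
- The boxes that meet $B_{y^n}$ have total weight at most one.
- The boxes that contain $x^n$ have total weight $a_{z^n}(x^n)\le1$.

Let $\theta=\frac14|\mathcal Y|^{-n/L}$, and select each box $b$ independently with probability $\theta\lambda(b)$. If every $B_{y^n}$ with $y^n\in\mathcal Y_{z^n}$ meets at most $L$ selected boxes, let $A$ be the union of the selected boxes. Otherwise let $A=\emptyset$. In both cases $A$ is $L$-admissible.

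Fix $x^n$ and a box $b\ni x^n$. Let $E_b$ be the event that:

1. the box $b$ is selected;
2. no other selected box contains $x^n$;
3. no $B_{y^n}$ with $y^n\in\mathcal Y_{z^n}$ meets $L$ selected boxes other than $b$.

Conditions 2 and 3 are independent of condition 1. By union bounds, they fail with probabilities at most $\theta\le\frac14$ and $|\mathcal Y|^n\theta^L\le\frac14$, respectively. Hence $\Pr(E_b)\ge\theta\lambda(b)/2$.

The events $E_b$ are disjoint, and each implies $x^n\in A$. Summing over $b\ni x^n$ gives $\Pr(x^n\in A)\ge\theta a_{z^n}(x^n)/2$. ∎

**Proof of Lemma 6.** A packing for $\{\mathcal V\}$ is also a packing for $\mathcal B$, so $H(G,\mathcal B)\le H_\kappa(G)$.

For the reverse inequality, we adapt the random-order proof of the Caro–Wei bound [17]. Let $\lambda$ attain $H(G,\mathcal B)$. Give each $w$ with $\lambda(w)>0$ an independent exponential clock of rate $\lambda(w)$. For a vertex $v$ with closed neighborhood $N[v]$, let $w(v)$ be the first set to ring among those that meet $N[v]$. Put $S=\{v:v\in w(v)\}$. Since $N[v]\in\mathcal B$,

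$$\Pr(v\in S)=\frac{a_\lambda(v)}{\sum_{w:\,w\cap N[v]\ne\emptyset}\lambda(w)}\ge a_\lambda(v).$$

The set $S$ is almost surely independent. Indeed, suppose that $v,v'\in S$ are adjacent. Then $w(v)$ and $w(v')$ both meet $N[v]$ and $N[v']$, so neither rings before the other. They are therefore the same independent set, and it contains the edge $vv'$, which is impossible.

Hence $\lambda'(w)=\Pr(S=w)$ is a packing for $\{\mathcal V\}$ with $a_{\lambda'}\ge a_\lambda$. This gives $H_\kappa(G)\le H(G,\mathcal B)$. ∎
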